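# Memory–Sample Trade-offs for Mis-specified Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal difference learning evaluates a Markov reward process in one pass and with little memory. When its features cannot represent the value function, it may inflate the squared approximation error by the factor $1/(1-\gamma^2)$. We determine when a one-pass algorithm can do better, given $D$ states, $n$ independent transitions and $m$ bits of memory. Suppose first that the sampling distribution is unknown and $\log^2D\le m\le D^2$. Then the optimal factor remains $1/(1-\gamma^2)$ if $n\log m=o(D)$, and it drops to $1$ if $n\log m=\omega(D)$. If the distribution is known, $n=D^\rho$ and $m=D^\mu$ with $0<\mu\le\rho<1$, the optimal factor is $1/(1-\gamma^{2k})$ with $k=\lceil\mu/(1-\rho)\rceil$, away from the jumps of $k$. The lower bounds follow from a general inequality that turns moment matching into a memory requirement. The same inequality shows that sample-optimal entropy estimation needs $D^{\Omega(1)}$ bits.

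**Keywords.** Policy evaluation, Temporal difference learning, Mis-specification, Streaming algorithms, Moment matching

## 1 Introduction

Temporal difference (TD) learning, introduced in [20], estimates long-run reward from short-run observations. For a Markov chain on $D$ states with transition matrix $P$, mean reward $r$ and discount factor $\gamma\in(0,1)$, its target is the value function
$$V=\sum_{j\ge0}\gamma^jP^jr .$$
When $D$ is large, one searches for $V$ in the span of a few features. This span is rarely invariant under $P$, and it rarely contains $V$. If $\mathcal A$ is the squared distance from $V$ to the span, one then asks for an oracle inequality
$$\mathbb E\|\widehat V-V\|^2\le\alpha\,\mathcal A+o(1).\tag{1}$$
Least squares regression achieves the approximation factor $\alpha=1$. For TD learning and its least squares variant [6], the contraction argument of Tsitsiklis and Van Roy [21] gives $\alpha=1/(1-\gamma^2)$, which grows with the horizon.

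Mou, Pananjady and Wainwright [18] showed that this loss can be unavoidable when the data are independent transitions. Their lower bound matches it up to a constant, and rests on a birthday argument that needs $D\gtrsim n^2$. They also noted that a tabular plug-in estimate removes the loss once $n\gg D$. Subsequent work treats off-policy data in the infinite-sample limit [3] and data from a single trajectory [11].

These results do not say whether the loss is necessary in the setting for which TD learning is designed. The lower bound is silent once $n$ exceeds the order of $\sqrt D$, and the plug-in estimate stores a model of the whole chain. In this paper, we determine the optimal factor as a function of both the sample size and the memory.

Our algorithm in Section 3 keeps a small dictionary of paths and extends them as matching transitions arrive. Assembling trajectories from transitions is an idea from batch reinforcement learning [12] and graph streaming [15]. With $n\ll D$, most paths are never extended, and the survivors are biased toward frequent states. We correct this with polynomial weights, in the spirit of estimators for unseen mass and support size [19, 25]. The memory limits the variance that can be tolerated, and hence the degree of the polynomial.

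Lower bounds for large alphabets are usually proved by moment matching [14, 22, 24], a method that takes no account of memory. Memory bounds are known for detecting pairwise collisions [8, 9]. They are also known for parities along paths and cycles in graph streams whose order is random or nearly so [4, 7]. In Section 4, we prove a memory bound for arbitrary priors with any number of matching moments. Its first-order case follows the information argument of [9]. Section 5 uses it to show that our algorithm is optimal, and Section 6 applies it to entropy estimation.

### 1.1 Our Contributions

- We show that a pair of moment-matched priors yields a streaming lower bound in which the memory takes the place of the alphabet size.
- For an unknown sampling distribution, we prove that the optimal approximation factor falls from $1/(1-\gamma^2)$ to $1$ at $n\asymp D/\log m$.
- For a known sampling distribution and $n\le D$, we prove that the factor $1/(1-\gamma^{2k})$ costs $(D/n)^{k-1}$ bits, up to logarithmic factors, provided this quantity is $o(n)$.

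## 2 Policy Evaluation Preliminaries

An *instance* consists of a transition matrix $P$ on $[D]$, an invariant distribution $\xi$ of $P$, reward distributions on $[-1,1]$ with means $r(s)$, and a feature map $\phi:[D]\to\mathbb R^d$. Norms and inner products of functions are those of $L_2(\xi)$. Write
$$\mathcal A=\min_\theta\|\phi^\top\theta-V\|^2,\qquad H=\frac1{1-\gamma},\qquad\alpha_k=\frac1{1-\gamma^{2k}} .$$
Throughout, $\gamma$ and a number $B\ge\sqrt{(1+\gamma)/(1-\gamma)}$ are fixed, and the following assumptions are in force.

**Assumption 1.** $\mathbb E_\xi[\phi\phi^\top]=I$ and $\max_s\|\phi(s)\|_2\le B$. In particular, $d\le B^2$.

**Assumption 2.** The data $X_1,\dots,X_n$ are independent copies of $(s,R,s')$, where $s\sim\xi$, $R$ is a reward at $s$, and $s'\sim P(s,\cdot)$.

An *$m$-bit algorithm* maintains a state $M_t\in\{0,1\}^m$ through updates $M_t=F_t(M_{t-1},X_t)$, and outputs a function $\widehat V=F(M_n)$ on $[D]$. The maps $F_t$ and $F$ are arbitrary. They may depend on $\phi$ and on a random seed, neither of which counts toward the memory. We say that $\xi$ is *known* if they may also depend on $\xi$. The output need not be linear in the features.

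Given sequences $n=n(D)$ and $m=m(D)$, the *optimal factor* $\alpha^\star$ is the infimum of those $\alpha\ge1$ for which some $m$-bit algorithms satisfy (1), uniformly over instances, as $D\to\infty$. Logarithms are natural unless a base is shown.

## 3 Online Stitching Algorithm

### 3.1 The Multi-Step Projected Equation

Let $s_0,R_0,s_1,R_1,\dots$ be a stationary trajectory. For $k\ge1$, define
$$\Gamma_k=\gamma^k\,\mathbb E\big[\phi(s_0)\phi(s_k)^\top\big],\qquad y_k=\mathbb E\Big[\phi(s_0)\sum_{j<k}\gamma^jR_j\Big],\tag{2}$$
and let $\theta_k=(I-\Gamma_k)^{-1}y_k$. The next lemma is the multi-step form of the bound in [21]. We recall its proof in Appendix A.

**Lemma 1.** $\|\Gamma_k\|_{\rm op}\le\gamma^k$, $\|\theta_k\|_2\le H$, and $\|\phi^\top\theta_k-V\|^2\le\alpha_k\mathcal A$.

It therefore suffices to estimate the $k$-step expectations in (2) from one-step data.

### 3.2 Stitching with a Bounded Dictionary

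Put $N=n/(2k)$. A *weight rule* is a family of functions $g_s:\{0,1,\dots\}\to\mathbb R$ with $g_s(0)=0$.

> **Algorithm 1: Weighted stitching**
>
> **Input:** depth $k$, dictionary size $b\le N$, weight rule $g$.
>
> 1. Draw independent $N_1,\dots,N_{k-1}\sim\mathrm{Poisson}(N)$. If $b+\sum_jN_j>n$, output $0$. Replace each arriving reward by a random sign with that mean.
> 2. Start a path of weight $1$ from each of the first $b$ transitions.
> 3. For stage $j=1,\dots,k-1$, read the next $N_j$ transitions. For each path, count the number $Z$ of these transitions that leave its end state $s$. Select one of them uniformly by reservoir sampling, independently across paths. Append it and multiply the weight by $g_s(Z)$. If $Z=0$, drop the path.
> 4. Form $\widehat\Gamma$ and $\widehat y$ by replacing each expectation in (2) with the weighted sum over paths, divided by $b$.
>
> **Output:** $\widehat V=\phi^\top\widehat\theta$, where $\widehat\theta$ minimizes $\|(I-\widehat\Gamma)\theta-\widehat y\|_2$ over $\|\theta\|_2\le H$.

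A weighted path is described exactly by its states, signs and counts. The algorithm thus uses $O(kb\log(nD))$ bits.

Let $x_s=N\xi(s)$. We call a rule *$(\beta,\Lambda)$-accurate*, where $\Lambda\ge1$, if two conditions hold. First, whenever $x_s>0$ and $Z\sim\mathrm{Poisson}(x_s)$,
$$u(s):=\mathbb Eg_s(Z)\in[0,1],\qquad\mathbb Eg_s(Z)^2\le\Lambda,\qquad\operatorname{Var}g_s(Z)+\mathbb E\frac{g_s(Z)^2}{Z}\le\frac\Lambda{x_s},\tag{3}$$
with the convention $0/0=0$. Second, $\sum_s\xi(s)(1-u(s))\le\beta$.

From here on, $C$ denotes a constant that depends only on $\gamma$, $B$ and $k$. The following result is proved in Appendix A.

**Lemma 2.** With a $(\beta,\Lambda)$-accurate rule, Algorithm 1 satisfies
$$\mathbb E\|\widehat V-V\|^2\le\alpha_k\mathcal A+C\Big((k-1)\beta+\sqrt{\Lambda^{k-1}/b}\Big).$$

### 3.3 Choosing the Weights

If $\xi$ is known, we can divide each count by its mean. Otherwise we use the Laguerre polynomials
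$$\mathsf L_\ell^{(\nu)}(x)=\sum_{i=0}^\ell\binom{\ell+\nu}{\ell-i}\frac{(-x)^i}{i!}.$$
For an integer $\ell\ge0$, put $h=\mathsf L^{(2)}_\ell/\mathsf L^{(2)}_\ell(0)$, and let $q_i$ be the $i$-th derivative of $h^2$ at zero. See Appendix B for the proof of the next lemma.

**Lemma 3.**

(a) The rule $g_s(i)=1-q_i$ is $\big(\frac{4D}{(\ell+2)N},\,9\cdot100^\ell\big)$-accurate.

(b) For $\delta>0$, the rule $g_s(i)=(i/x_s)\mathbf 1\{\xi(s)\ge\delta/D\}$ is $\big(\delta,\,2+\frac D{N\delta}\big)$-accurate.

In part (a), the bias decays like $1/\ell$ while the variance grows exponentially in $\ell$. A dictionary of size $b$ can therefore support a degree of order $\log b$.

## 4 Studying Memory via Moment Matching

Let $\Pi_+$ and $\Pi_-$ be finitely supported priors on distributions $Q$ over a finite set. We say that they *agree to order $L$* if
$$\int Q^{\otimes L}\,d\Pi_+(Q)=\int Q^{\otimes L}\,d\Pi_-(Q).$$
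Under hypothesis $z\in\{+,-\}$, draw $Q_1,\dots,Q_J$ independently from $\Pi_z$. Each source $c\in[J]$ fires at the times of an independent Poisson process of rate $p$ on $[0,1]$. At each firing it emits $(c,X)$, with a fresh $X\sim Q_c$.

**Lemma 4 (Memory Lemma).** Suppose the priors agree to order $L\ge1$, and an $m$-bit algorithm reads the emissions in time order. For every value of its seed, the laws of its final state under the two hypotheses satisfy
$$\mathrm{TV}\le\Big(2m\,\frac{e^pp^L}{L!}\Big)^{1/2}.$$

The bound does not depend on the number $J$ of sources. The stream may contain many sources that fire more than $L$ times and so carry information about $z$. The algorithm, however, must store information about a source before it can know that the source will be one of these.

The proof, given in Appendix C, redraws a source's distribution before every firing that has at least $L-1$ successors from the same source. This makes the stream independent of $z$. Each redraw costs only the information that the memory currently holds about that source.

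## 5 Optimality Analysis with Bounded Memory

We say that an algorithm *misses the factor $\alpha$* if there is an instance with rewards in $\{\pm1\}$ and $\mathcal A\ge1$ on which $\mathbb E\|\widehat V-V\|^2>\alpha\mathcal A$. Since $\mathcal A\ge1$, a vanishing remainder in (1) cannot compensate for a smaller factor. The theorems of this section are proved in Appendix E and the corollaries in Appendix F.

### 5.1 Unknown Sampling Distribution

**Theorem 5.** Let $\xi$ be unknown.

(a) For $k\ge1$ and $2\le b\le n/(2k)$, Algorithm 1 with a suitable rule satisfies
$$\mathbb E\|\widehat V-V\|^2\le\alpha_k\mathcal A+C\Big(\frac{(k-1)D}{n\log b}+b^{-1/4}\Big).$$

(b) For every $\varepsilon\in(0,1)$ there are $c_0>0$ and $D_0$, depending only on $\gamma$ and $\varepsilon$, with the following property. If $D\ge D_0$, $\log_2D\le m\le D^2$ and $n\log m\le c_0D$, then every $m$-bit algorithm misses the factor $\alpha_1-\varepsilon$.

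**Corollary 6.** Let $\xi$ be unknown, $n\to\infty$ and $\log^2D\le m\le D^2$. Then
$$\alpha^\star=\begin{cases}1/(1-\gamma^2)&\text{if } n\log m/D\to0,\\ 1&\text{if } n\log m/D\to\infty.\end{cases}$$

The restriction $m\le D^2$ is harmless for $n\le D$, since the whole stream of a hard instance then fits in memory. With polylogarithmic memory, the TD factor is optimal for every $n=o(D/\log\log D)$. To improve on it with $O(D/\log D)$ samples, an algorithm needs $D^{\Omega(1)}$ bits.

### 5.2 Known Sampling Distribution

**Theorem 7.** Let $\xi$ be known and $k\ge1$.

(a) For $n\le D$ and $1\le b\le n/(2k)$, Algorithm 1 with a suitable rule satisfies
$$\mathbb E\|\widehat V-V\|^2\le\alpha_k\mathcal A+C\big(b\,(n/D)^{k-1}\big)^{-1/(k+1)}.$$

(b) For every $\varepsilon\in(0,1)$ there is $c_0>0$, depending only on $\gamma$, $k$ and $\varepsilon$, with the following property. If $m\ge\max\{1,\log_2D\}$ and $m(n/D)^k\le c_0$, then every $m$-bit algorithm misses the factor $\alpha_k-\varepsilon$. This holds with $\xi$ uniform on a fixed set of states.

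**Corollary 8.** Let $\xi$ be known, $n=\lceil D^\rho\rceil$ and $m=\lceil D^\mu\rceil$, with $0<\rho<1$ and $\mu>0$. If $x=\min\{\mu,\rho\}/(1-\rho)$ is not an integer, then
$$\alpha^\star=\frac1{1-\gamma^{2\lceil x\rceil}}.$$

For example, take $n=D^{0.9}$. Memories of $D^{0.05}$, $D^{0.25}$ and $D^{0.85}$ bits have the optimal factors $\alpha_1$, $\alpha_3$ and $\alpha_9$, respectively. If $\xi$ is unknown, all three have the optimal factor $\alpha_1$.

## 6 Application to Entropy Estimation

The entropy of a distribution on $[D]$ can be estimated to constant accuracy from $\Theta(D/\log D)$ samples [14, 22, 24]. The constant-word streaming estimators of [1, 2] use a number of samples that is linear in $D$. Acharya, Bhadane, Indyk and Sun [1] asked whether polylogarithmic memory is compatible with the optimal sample size. The construction behind Theorem 5(b) gives a negative answer; see Appendix G for the proof.

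**Theorem 9.** There are absolute constants $c_0>0$ and $D_0$ with the following property. Let $D\ge D_0$ and $\log_2D\le m\le D^2$. Suppose an $m$-bit algorithm reads $n$ independent samples and estimates the entropy of every distribution on $[D]$ within $1/4$ bit, with probability at least $2/3$. Then $n>c_0D/\log m$.

In particular, $n=O(D/\log D)$ forces $m=D^{\Omega(1)}$.

## 7 Discussions and Conclusions

We have characterized the worst-case approximation factor of one-pass policy evaluation in terms of samples and memory. Weighted stitching attains it, and a single inequality supplies the lower bounds for both known and unknown sampling distributions.

We close with three remarks on scope. First, our hard chains are reducible, but this is inessential. Replacing $P$ by $(1-\tau)P+\tau\mathbf 1\xi^\top$ makes $\xi$ the unique invariant distribution, and the strict risk inequalities persist for small $\tau>0$ by continuity. Second, we do not determine $\alpha^\star$ inside the window $n\log m\asymp D$ or at the jumps in Corollary 8, and we have not optimized the dependence of the constants on $\gamma$. Third, Lemma 4 relies on the future firing times being unknown to the algorithm. Extending it to several passes would need a further argument.

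## Appendix A. Proofs of Lemmas 1 and 2

### A.1 Proof of Lemma 1

The operator $P$ is a contraction on $L_2(\xi)$, and the features are orthonormal. Hence $\|\Gamma_k\|_{\rm op}\le\gamma^k$ and $\|y_k\|_2\le(1-\gamma^k)H$, which gives $\|\theta_k\|_2\le H$.

Let $\mathrm{Pr}$ be the orthogonal projection onto the feature span, and let $V_k=\phi^\top\theta_k$. Then
$$V_k=\mathrm{Pr}\Big(\sum_{j<k}\gamma^jP^jr+\gamma^kP^kV_k\Big),$$
so $V_k-\mathrm{Pr}\,V=\gamma^k\,\mathrm{Pr}\,P^k(V_k-V)$. By the Pythagorean theorem, $\|V_k-V\|^2\le\mathcal A+\gamma^{2k}\|V_k-V\|^2$. ∎

### A.2 Proof of Lemma 2

By Chebyshev's inequality, the algorithm aborts with probability at most $2/n$. This adds at most $2H^2/n$ to the risk, which the stated bound absorbs. We may therefore analyze the algorithm on an infinite stream, without aborting.

*(Step 1: path statistics.)* Consider a statistic $F=\prod_{j=0}^{k-1}f_j(s_j,R_j,s_{j+1})$ with $|f_j|\le1$. Let $\widehat F$ be its weighted sum over the paths, divided by $b$. Let $\bar F$ be its mean along a stationary trajectory. We claim that
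$$\mathbb E|\widehat F-\bar F|\le(k-1)\beta+\sqrt{k\Lambda^{k-1}/b}.\tag{4}$$

For stage $j$, let $Z_s$ count the transitions that leave $s$, and define
$$(\widehat T_jv)(s)=\frac{g_s(Z_s)}{Z_s}\sum_{(s,R,s')\text{ in stage }j}f_j(s,R,s')\,v(s').$$
The stages are independent. By Poisson splitting, so are the rows of each $\widehat T_j$. The mean $T_j$ of $\widehat T_j$ satisfies
$$(T_jv)(s)=u(s)\,\mathbb E[f_j(s,R,s')v(s')\mid s].$$
For fixed $v$, conditioning on $Z_s$ and applying (3) gives
$$\mathbb E(\widehat T_jv)(s)^2\le\Lambda\,(Pv^2)(s),\qquad\operatorname{Var}(\widehat T_jv)(s)\le\frac\Lambda{x_s}(Pv^2)(s).\tag{5}$$

Put $v_k=1$ and $v_j=\widehat T_jv_{j+1}$. By (5), $\mathbb Ev_j(s)^2\le\Lambda^{k-j}$ on the support of $\xi$. Define signed measures by $\nu_1(v)=\mathbb E[f_0(s_0,R_0,s_1)v(s_1)]$ and $\nu_{j+1}=\nu_jT_j$. Since $0\le u\le1$ and $\xi P=\xi$, we have $|\nu_j|\le\xi$.

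*(Step 2: bias and variance.)* Given stages $1,\dots,k-1$, the $b$ summands of $\widehat F$ are independent with common mean $Y=\nu_1(v_1)$. Each has unconditional second moment at most $\Lambda^{k-1}$. Thus $\mathbb E(\widehat F-Y)^2\le\Lambda^{k-1}/b$.

Next, $\mathbb EY$ is the stationary mean of $F\prod_{j=1}^{k-1}u(s_j)$. Hence $|\mathbb EY-\bar F|\le(k-1)\beta$. Finally,
$$Y-\mathbb EY=\sum_{j=1}^{k-1}\nu_j\big((\widehat T_j-T_j)v_{j+1}\big).$$
Each term has mean zero given the later stages, so the terms are orthogonal. By row independence and (5), the $j$-th term has second moment at most
$$\sum_{s:\,\xi(s)>0}\xi(s)^2\,\frac{\Lambda^{k-j}}{x_s}=\frac{\Lambda^{k-j}}N .$$
Since $b\le N$, these three estimates prove (4).

*(Step 3: the projected equation.)* Let $\Delta=H\|\widehat\Gamma-\Gamma_k\|_{\rm op}+\|\widehat y-y_k\|_2$. Each entry in (2) is a linear combination of at most $k$ statistics of the above form, with coefficients bounded by $B^2$. As $d\le B^2$, the mean $\mathbb E\Delta$ is at most $C$ times the right side of (4).

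The vector $\theta_k$ is feasible in the minimization that defines $\widehat\theta$. It follows that $\|(I-\Gamma_k)(\widehat\theta-\theta_k)\|_2\le2\Delta$, and so $\|\widehat\theta-\theta_k\|_2\le2H\Delta$. The functions $\widehat V$, $V_k$ and $V$ all have norm at most $H$. Therefore
$$\|\widehat V-V\|^2\le\|V_k-V\|^2+8H^2\Delta,$$
and Lemma 1 completes the proof. ∎

## Appendix B. Proof of Lemma 3

(a) We use the classical inequality [10, Eq. 18.14.8]
$$e^{-x/2}|\mathsf L_\ell^{(\nu)}(x)|\le\binom{\ell+\nu}{\ell},\qquad x\ge0,\ \nu\ge0.$$
Comparing coefficients shows that $x\mathsf L_\ell^{(2)}=\mathsf L_\ell^{(1)}-(\ell+1)\mathsf L_{\ell+1}^{(0)}$. Together, these give
$$e^{-x/2}|h(x)|\le\min\Big\{1,\frac4{(\ell+2)x}\Big\}.$$
We have $q_0=1$, and $\mathbb Eq_Z=e^{-x}h(x)^2$ for $Z\sim\mathrm{Poisson}(x)$. Thus $g_s(0)=0$, $u(s)\in[0,1]$ and $1-u(s)\le4/((\ell+2)x_s)$. Summing against $\xi$ gives the stated $\beta$.

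The derivatives of $h$ satisfy
$$|h^{(i)}(0)|=\binom{\ell+2}{i+2}\Big/\binom{\ell+2}2\le\binom\ell i.$$
By the Leibniz rule and Vandermonde's identity, $|q_i|\le2^i\binom{2\ell}i\le9^\ell$. Also $q_i=0$ for $i>2\ell$. Hence $g_s^2\le4\cdot81^\ell$, and
$$x\operatorname{Var}g_s(Z)\le81^\ell x\,\mathbb P(Z\le2\ell)\le(2\ell+1)81^\ell,$$
$$x\,\mathbb E\frac{g_s(Z)^2}Z\le8\cdot81^\ell\,\mathbb E\frac x{Z+1}\le8\cdot81^\ell .$$
Since $(2\ell+9)81^\ell\le9\cdot100^\ell$, the claim follows.

(b) The states with $\xi(s)<\delta/D$ have total mass at most $\delta$, and $g_s=0$ there. At the other states, $u(s)=1$ and $\mathbb Eg_s(Z)^2=1+1/x_s\le1+D/(N\delta)$. The left side of the last inequality in (3) equals $2/x_s$. ∎

## Appendix C. Proof of Lemma 4

Fix $z$ and the seed. Condition on the *schedule*, that is, the firing times $t_1<\dots<t_T$ and their sources $c_1,\dots,c_T$.

*(Step 1: a reference process.)* Call firing $i$ *early* if its source fires at least $L$ times among $i,i+1,\dots,T$. In the reference process, $Q_{c_i}$ is redrawn from $\Pi_z$ just before every early firing $i$. Everything else is as in the true process.

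The emissions of each source now split into independent groups of at most $L$, each governed by one draw from $\Pi_z$. Agreement to order $L$ implies agreement to every lower order. The law of the reference stream therefore does not depend on $z$.

*(Step 2: the cost of a redraw.)* Let $S_i$ be the set of sources that fire between $1$ and $L-1$ times after firing $i$. In either process, put $Y_i=(M_i,Q_{S_i})$, where $Q_{S_i}$ lists the current distributions of these sources. Let $K_i$ be the Kullback–Leibler divergence of the true law of $Y_i$ from its reference law. Then $K_0=0$.

If $i$ is not early, then $c_i\in S_{i-1}$ and $S_i\subseteq S_{i-1}$. Both processes obtain $Y_i$ from $Y_{i-1}$ through the same Markov kernel, so $K_i\le K_{i-1}$.

If $i$ is early, then $c_i\notin S_{i-1}$ and $S_i\subseteq S_{i-1}\cup\{c_i\}$. Both processes obtain $Y_i$ from $(Y_{i-1},Q_{c_i})$ through the same kernel. The variable $Q_{c_i}$ has law $\Pi_z$ in both, and in the reference process it is independent of $Y_{i-1}$. Data processing and the chain rule give
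$$K_i\le K_{i-1}+I(Q_{c_i};Y_{i-1})=K_{i-1}+I(Q_{c_i};M_{i-1}\mid Q_{S_{i-1}}).\tag{6}$$
Here information is computed in the true process, where the $Q_c$ are independent.

For $c\notin S$, write $\iota_t(c,S)=I(Q_c;M(t)\mid Q_S)$, where $M(t)$ is the memory just before time $t$. For fixed $c$ and $S$, this quantity depends only on the schedule before $t$. Independence of the $Q_c$ gives, for every $S$,
$$\sum_{c\notin S}\iota_t(c,S)\le I\big(Q_{[J]\setminus S};M(t)\mid Q_S\big)\le m\log2\le m.\tag{7}$$

*(Step 3: averaging over the schedule.)* Let $S(t)$ be the set of sources that fire between $1$ and $L-1$ times after $t$. The future firings of source $c$ are independent of the past schedule and of $S(t)\setminus\{c\}$. Summing (6) and applying the Mecke formula [16, Theorem 4.1] therefore gives
$$\mathbb EK_T\le\int_0^1p\;\mathbb P\big(\mathrm{Poisson}(p(1-t))\ge L-1\big)\sum_c\mathbb E\,\iota_t\big(c,S(t)\setminus\{c\}\big)\,dt.\tag{8}$$

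With probability at least $e^{-p}$, source $c$ never fires after $t$, and then $c\notin S(t)$. By the same independence and (7),
$$e^{-p}\sum_c\mathbb E\,\iota_t\big(c,S(t)\setminus\{c\}\big)\le\mathbb E\sum_{c\notin S(t)}\iota_t\big(c,S(t)\big)\le m .$$
Moreover, $\mathbb P(\mathrm{Poisson}(\lambda)\ge j)\le\lambda^j/j!$. Substituting both bounds in (8) yields
$$\mathbb EK_T\le m\,\frac{e^pp^L}{L!}.$$
By the inequalities of Pinsker and Jensen, the law of the final state under each hypothesis is within $(me^pp^L/(2\,L!))^{1/2}$ of the common reference law. The triangle inequality finishes the proof. ∎

## Appendix D. Mixtures with Hidden Weights

Fix $\delta\in(0,1/4]$ and positive integers $k,J,n,m$ with $n<2^m$. Consider numbers $a\in(0,1]$ and $p>0$, an integer $L\ge1$, and a finitely supported random pair
$$(U,\sigma)\in(\{0\}\cup[a,1])\times\{\pm1\},\qquad\bar u:=\mathbb EU>0.$$
We call these parameters *admissible* if
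$$\mathbb E\big[U\mathbf 1\{(U,\sigma)\ne(a,1)\}\big]\le\delta\bar u,\qquad pa\le\delta,\tag{9}$$
$$\operatorname{Var}U\le\delta^2J\bar u^2,\qquad n\le\delta pJ\bar u,\tag{10}$$
$$\mathbb E[\sigma U^j]=0\ \text{ for } k<j\le L,\qquad m\,e^pp^L/L!\le\delta^2.\tag{11}$$
Note that (9) implies $\bar u\le2a$.

**Lemma 10.**

(a) If $m(n/J)^k\le\delta^{2k+2}/3$, there are admissible parameters with $U=\sigma=1$.

(b) There are $c_1(\delta)>0$ and $J_0(\delta)$ such that admissible parameters exist whenever $k=1$, $J\ge J_0$, $2\le m\le J^3$ and $n\log m\le c_1J$. They satisfy $\bar u\ge a/2$ and $1/a=O_\delta(\log^2J)$.

*Proof.* (a) Take $a=1$, $L=k$ and $p=n/(\delta J)$. Then $p\le\delta$ and $me^pp^k\le\delta^{k+2}$. The other conditions are immediate.

(b) We adapt the duality and reweighting construction of [24, 25]. Take
$$L=\lceil\log(m/\delta^2)\rceil,\qquad p=L/10,\qquad a=\delta/(4L^2).$$
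Markov's polynomial inequality [5, Section 5.1] states that $\|f'\|_{[0,1]}\le2L^2\|f\|_{[0,1]}$ in supremum norm whenever $\deg f\le L$. Thus $f$ varies by at most $(\delta/2)\|f\|_{[0,1]}$ on $[0,a]$. It follows that $\|f\|_{[0,1]}\le2\|f\|_{[a,1]}$, and hence
$$|f(0)-f(a)|\le\delta\|f\|_{[a,1]}.$$
The dual unit ball of this finite-dimensional normed space is the convex hull of the signed point evaluations. So there is a finitely supported signed measure $\nu$ on $[a,1]$, of total variation norm at most $\delta$, with $\int f\,d\nu=f(0)-f(a)$ whenever $\deg f\le L$.

Define the law of $(U,\sigma)$ as follows. Put mass $1/2$ at $(a,1)$. For each atom $t$ of $\nu$, add mass $a|\nu(\{t\})|/(2t)$ at $(t,\operatorname{sign}\nu(\{t\}))$. These added masses total at most $\delta/2$. Put the remaining mass at $(0,1)$.

Then $\bar u\ge a/2$, and the added masses contribute at most $\delta a/2$ to $\bar u$. Since $pa=\delta/(40L)$, condition (9) holds. For $2\le j\le L$,
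$$\mathbb E[\sigma U^j]=\frac a2\Big(a^{j-1}+\int t^{j-1}d\nu\Big)=0.$$
Also $e^pp^L/L!\le(e^{1.1}/10)^L\le e^{-L}$, which proves (11).

Since $\operatorname{Var}U\le\bar u$ and $L=O_\delta(\log J)$, the first part of (10) holds for large $J$. The second part holds for small $c_1$, because $\delta pJ\bar u\ge\delta^2J/(80L)$ and $L=O_\delta(\log m)$. ∎

Now let $\pi_+$ and $\pi_-$ be priors that agree to order $k$, and fix admissible parameters. The *mixture model* is generated as follows.

1. Draw a uniform sign $z$.
2. Independently for $c\in[J]$, draw $(U_c,\sigma_c)$ and then $Q_c\sim\pi_{z\sigma_c}$.
3. Put $\omega_c=U_c/\sum_{c'}U_{c'}$, with $\omega$ uniform if all $U_c$ vanish.
4. Draw each sample $(c,X)$ with $c\sim\omega$ and $X\sim Q_c$.

The *Poisson run* of an $m$-bit algorithm lets each source fire at rate $p$ on $[0,1]$. At a firing, source $c$ emits a draw from $Q_c$ with probability $U_c$, and a blank otherwise. The algorithm receives the first $n$ non-blank emissions. If there are fewer, the run *fails* and outputs $0$. We couple it with the actual run so that the two agree unless it fails.

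**Lemma 11.**

(a) The Poisson run fails with probability at most $8\delta$.

(b) The laws of its output under $z=+$ and $z=-$ are within $2\delta$ in total variation.

(c) $\mathbb E\sum_c|\omega_c-U_c/(J\bar u)|\le\delta$ and $\mathbb E\sum_c\omega_c\mathbf 1\{\sigma_c=-1\}\le2\delta$.

*Proof.* (a) The number of non-blank emissions has mean $\lambda=pJ\bar u\ge n/\delta$. Its variance is $\lambda+p^2J\operatorname{Var}U\le2\delta\lambda^2$. Apply Chebyshev's inequality.

(b) The emission law of a source is $UQ+(1-U)\delta_{\rm blank}$. Consider a string of $L$ emissions with non-blank values $x_1,\dots,x_j$ at specified positions. Its probabilities under the two hypotheses differ by
$$\mathbb E\big[\sigma U^j(1-U)^{L-j}\big]\int\prod_{i\le j}Q(x_i)\,d(\pi_+-\pi_-)(Q).$$
The integral vanishes for $j\le k$. The expectation vanishes for $j>k$, by (11). Hence the priors on emission laws agree to order $L$. The run uses at most $2m$ bits, including a counter of non-blank emissions. Lemma 4 and (11) give the claim.

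(c) The first sum equals $|1-\sum_cU_c/(J\bar u)|$, whose mean is at most $\delta$ by (10). The second bound follows from the first and (9). ∎

## Appendix E. Proofs of Theorems 5 and 7

### E.1 Upper Bounds

For Theorem 5(a), use Lemma 3(a) with $\ell=\lfloor\log b/(10k)\rfloor$. Then $\beta\le80k^2D/(n\log b)$ and $\Lambda^{k-1}\le9^k\sqrt b$. Lemma 2 gives the result.

For Theorem 7(a), put $\Theta=b(n/D)^{k-1}$. The claim is trivial if $\Theta<1$, since the risk is at most $4H^2$. Otherwise, use Lemma 3(b) with $\delta=\Theta^{-1/(k+1)}$. Then $\Lambda\le4kD/(n\delta)$, and both terms in Lemma 2 are $O(\Theta^{-1/(k+1)})$. ∎

### E.2 Lower Bounds

We prove both bounds together, taking $k=1$ for Theorem 5(b). Write $v_j=\sum_{i<j}\gamma^{2i}$, so that $v_\infty=\alpha_kv_k$. Choose $w>k$ with $v_w\ge v_\infty-\varepsilon/2$, and put $\delta=\varepsilon/(100H^3)$.

*(Step 1: a block that hides a sign.)* We hide a sign in a parity along a path, a device familiar from graph streaming [23]. A block has states $(i,e)$, where $i\in\mathbb Z_{k+1}$ and $e=(e_0,\dots,e_{w-1})\in\{\pm1\}^w$.

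A *key of type* $\zeta\in\{\pm1\}$ is an array of signs $\kappa(i,j)$, with $i\in\mathbb Z_{k+1}$ and $0\le j\le k$, in which every row has product $\zeta$. State $(i,e)$ pays the reward $\kappa(i,0)e_0$ and moves to $(i+1,e')$, where
$$e'_{j-1}=\begin{cases}\kappa(i+j,j)\,e_j,&1\le j\le k,\\ e_j,&k<j<w,\end{cases}$$
and $e'_{w-1}$ is a fresh uniform sign. The uniform distribution on the block is invariant.

The sign $e_j$ is paid out $j$ steps later, multiplied along the way by entries from row $i+j$. Fresh signs have mean zero. Therefore
$$V(i,e)=\sum_{j<k}\gamma^j\Big(\prod_{l=0}^j\kappa(i+j,l)\Big)e_j+\zeta\,\psi(e),\qquad\psi(e)=\sum_{j=k}^{w-1}\gamma^je_j.\tag{12}$$
On the block, $\|V\|^2=v_w$. The first sum in (12) has squared norm $v_k$ and is orthogonal to $\psi$. Its mean over a uniform key of type $\zeta$ is zero.

We use the single feature $\phi=\psi/\|\psi\|$. Summing the geometric series gives $|\phi|\le\sqrt{(1+\gamma)/(1-\gamma)}$.

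Let $\pi_\zeta$ be the prior on the law of one stationary transition induced by a uniform key of type $\zeta$. A transition involves exactly one entry of each row. Any $k$ entries of a row are independent uniform signs, and distinct rows are independent. Hence $\pi_+$ and $\pi_-$ agree to order $k$.

*(Step 2: the random instance.)* Take $J=\lfloor D/((k+1)2^w)\rfloor$ disjoint blocks. Any leftover states are absorbing and have mass zero. As in the mixture model, give block $c$ the mass $\omega_c$ and a uniform key of type $z\sigma_c$. The feature map does not depend on these draws, and Assumption 1 holds for every realization.

Choose $c_0$ small and $D_0$ large. Then $n<D\le2^m$. Lemma 10(b) supplies admissible parameters for Theorem 5(b), and Lemma 10(a) supplies them for Theorem 7(b). In the latter case $\xi$ is deterministic and uniform on the blocks, so knowing it does not help.

By (12), every realization has $\mathcal A\ge v_k\ge1$. Comparing $V$ with $z\psi$ and using Lemma 11(c) gives
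$$\mathbb E\mathcal A\le v_k+8\delta H^2.\tag{13}$$

*(Step 3: the output is almost uncorrelated with $V$.)* Clipping can only reduce the error, so assume $|\widehat V|\le H$. Let $\widetilde V$ be the output of the Poisson run. Let $\langle\cdot,\cdot\rangle_c$ be the inner product under the uniform distribution on block $c$, and let $G_c$ be the event $(U_c,\sigma_c)=(a,1)$. By parts (a) and (c) of Lemma 11, and by (9),
$$\mathbb E\langle\widehat V,V\rangle\le10\delta H^2+\sum_c\frac{a\,\mathbb P(G_c)}{J\bar u}\,\mathbb E\big[\langle\widetilde V,V\rangle_c\mid G_c\big].\tag{14}$$
The coefficients in this sum total at most $1$.

Let $\widetilde V^{-c}$ be the output when all emissions of source $c$ are replaced by blanks. It differs from $\widetilde V$ with probability at most $pa\le\delta$ given $G_c$, and with probability at most $p\bar u\le2\delta$ unconditionally. Given $z$, it is independent of $(U_c,\sigma_c)$ and of the key of block $c$. Averaging (12) over that key, we obtain
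$$\begin{aligned}\mathbb E\big[\langle\widetilde V,V\rangle_c\mid G_c\big]&\le2\delta H^2+\mathbb E\big[z\langle\widetilde V^{-c},\psi\rangle_c\big]\\&\le6\delta H^2+\mathbb E\big[z\langle\widetilde V,\psi\rangle_c\big]\le8\delta H^2.\end{aligned}$$
The last step uses Lemma 11(b). By (14), $\mathbb E\langle\widehat V,V\rangle\le18\delta H^2$. Hence
$$\mathbb E\|\widehat V-V\|^2\ge v_w-36\delta H^2.$$

*(Step 4: conclusion.)* Put $\alpha=\alpha_k-\varepsilon\in(0,H]$. Then $v_w-\alpha v_k\ge\varepsilon/2$. Together with (13), this gives
$$\mathbb E\big[\|\widehat V-V\|^2-\alpha\mathcal A\big]\ge\varepsilon/2-44\delta H^3>0.$$
So the algorithm misses the factor $\alpha$ on some instance in the support of the prior. ∎

## Appendix F. Proofs of Corollaries 6 and 8

For the upper bounds, use only $n'=\min\{n,D\}$ transitions. For fixed $k$, take
$$b=\Big\lfloor\min\Big\{\frac m{C\log D},\frac{n'}{2k}\Big\}\Big\rfloor,$$
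with $C$ large enough that Algorithm 1 fits in $m$ bits. In both corollaries, $b\to\infty$.

*Corollary 6.* Theorem 5(a) with $k=1$ gives $\alpha^\star\le\alpha_1$. If $n\log m/D\to0$, Theorem 5(b) gives the reverse inequality.

If $n\log m/D\to\infty$, then eventually $n'\ge D/\log D$. Since $\log^2D\le m\le D^2$, it follows that eventually $\log b\ge\frac14\log m$. Thus $D/(n'\log b)\to0$. Theorem 5(a) now gives $\alpha^\star\le\alpha_k$ for every $k$, so $\alpha^\star=1$.

*Corollary 8.* Let $k=\lceil x\rceil$, so that
$$(k-1)(1-\rho)<\min\{\mu,\rho\}<k(1-\rho).$$
The first inequality gives $b(n/D)^{k-1}\to\infty$, and hence $\alpha^\star\le\alpha_k$ by Theorem 7(a).

When rewards are signs, any algorithm can be simulated by storing the whole stream in $O(n\log D)$ bits. We may therefore assume $m\le D^{\min\{\mu,\rho\}+o(1)}$. The second inequality then gives $m(n/D)^k\to0$, and Theorem 7(b) yields $\alpha^\star\ge\alpha_k$. ∎

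## Appendix G. Proof of Theorem 9

Suppose $n\log m\le c_0D$. Take $J=\lfloor D/2\rfloor$, $k=1$ and $\delta=1/200$. For small $c_0$ and large $D$, Lemma 10(b) supplies admissible parameters.

Let $\pi_+$ be concentrated on the uniform distribution on $\{0,1\}$. Let $\pi_-$ choose uniformly between the two point masses. These priors agree to order $1$. The mixture model on $[J]\times\{0,1\}$ has entropy, in bits,
$$\mathrm{Ent}(\omega)+\sum_c\omega_c\mathbf 1\{z\sigma_c=1\},\qquad\mathrm{Ent}(\omega)=\log_2\sum_cU_c+\frac{\sum_cU_c\log_2(1/U_c)}{\sum_cU_c}.$$

Divide each of the two sums in $\mathrm{Ent}(\omega)$ by $J\bar u$. The results have means at most $\log_2(2/a)$ and variances at most $\log_2^2(2/a)/(J\bar u)$. Since $\bar u\ge a/2$ and $1/a=O(\log^2J)$, there is a deterministic $h_0$, the same for both signs $z$, such that $|\mathrm{Ent}(\omega)-h_0|<1/8$ with probability $1-o(1)$. This is uniform in $m$.

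By Lemma 11(c) and Markov's inequality, the sources with $\sigma_c=-1$ have total mass at most $1/8$ with probability at least $1-16\delta$. On these two events, the entropy exceeds $h_0+3/4$ if $z=+$, and is below $h_0+1/4$ if $z=-$.

Now compare the output of the Poisson run with $h_0+1/2$. By Lemma 11(a), this recovers $z$ with probability at least $2/3-24\delta-o(1)$, which exceeds $0.54$ for large $D$. Lemma 11(b) bounds the same probability by $1/2+\delta=0.505$, a contradiction. ∎
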